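# Minimal Neural Network Representations of Integer Program Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of an integer program (IP) is a minimum of finitely many Chvátal–Gomory (CG) blocks, which are neural networks with nonnegative weights and round-down activations. We determine the least number of blocks for every IP. It equals the number of constraint sets that are, for some right-hand side, minimal among those that determine the optimal value. On a bounded domain, one block always suffices.

We also bound the blocks in terms of the largest subdeterminant $\Delta$, independently of the objective and the CG rank. For a fixed number of variables, the least block count is attained with $\Delta^{2+o(1)}$ neurons per block, and a constant factor more blocks brings this down to $\Delta^{1+o(1)}$. Both exponents are optimal. Finally, we give a ReLU representation whose size does not involve the rank and whose growth in the radius of the domain is optimal.

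## 1 Introduction

Integer programming duality replaces the prices of linear programming (LP) by superadditive functions. Its central object is the value function

$$z(\beta)=\max\{cx: Ax\le\beta,\ x\in\mathbb Z^n_+\},\qquad A\in\mathbb Z^{m\times n},\ c\in\mathbb R^n. \tag{1}$$

Blair and Jeroslow [3] proved that $z$ can be assembled from linear functions by nonnegative combinations, rounding down and minima. Anh-Nguyen, Huchette and Schaefer [1] turned this description into two neural network architectures. Their Block Representation Theorem [1, Theorems 1 and 3] expresses $z$ as a minimum of finitely many CG blocks, each with finitely many neurons. It bounds neither number in terms of the data. Their Tree Representation Theorem [1, Theorem 2] approximates $z$ on a bounded domain by a ReLU network of size exponential in the rank $r$, the least nesting depth of such an expression for $z$.

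The closest quantitative results concern cutting planes. Cook et al. [6] bounded the Chvátal rank uniformly in the right-hand side, by $O(\Delta^{n+1})$ for fixed $n$. The uniform constructions of Schrijver [20, Chapter 23] and of Eisenbrand and Rothvoss [8] iterate the closure that many times, which leads to size bounds at least exponential in $\Delta$. Cook, Coullard and Turán [5] found short infeasibility proofs for one right-hand side at a time. In a separate line of work, Hoşten and Thomas [14] described which group relaxations, generalizing those of Gomory [11], are needed as the right-hand side varies. We show that this last structure governs the number of blocks exactly.

### 1.1 Summary of Contributions

Problem (1) has $m+n$ constraints, counting $x\ge0$. Call a set of them *critical* if, for some feasible $\beta$, it is an inclusion-minimal set with the same integer optimal value as the whole system. Let $\alpha$ be the number of critical sets. Let $\Delta\ge1$ bound the absolute subdeterminants of $A$, and put

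$$\kappa=\min\{m+n,2^n\},\qquad \Gamma=(2\kappa\log 2\Delta)^{O(n^2)}.$$

For fixed $n$, the factor $\Gamma$ is polylogarithmic in $\Delta$, uniformly in $m$.

**Minimal Block Representation Theorem (Theorem 1).** The least number of CG blocks whose minimum is $z$ is exactly $\alpha$. It is attained with at most $\Delta^2\Gamma$ neurons per block. If $\kappa^n\alpha$ blocks are allowed, then $\Delta\Gamma$ neurons per block suffice.

Theorem 2 shows that neither exponent of $\Delta$ can be lowered. We also find the worst-case order of $\alpha$, which is $n^{\lfloor m/2\rfloor}$ for fixed $m$ and $m^{2^n-1}$ for fixed $n$.

**Rank-Free ReLU Representation Theorem (Theorem 3).** On $[-K,K]^m$, a ReLU network with $O(m\log K)+(m+n)^{O(n)}(\log2\Delta)^{O(1)}$ neurons equals $z$ at all feasible integer points and has arbitrarily small $L_1$ error. The first term is optimal.

By comparison, the term $2^r$ in [1] can be at least $2^{\Delta/2}$ when $m=n=2$.

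Section 2 develops tools for building blocks. Section 3 proves the main theorem and its sharpness. Section 4 treats ReLU networks.

## 2 Structural Results

### 2.1 Preliminaries

Let $\mathcal D$ be the set of $\beta\in\mathbb Z^m$ for which (1) is feasible. As in [1], we assume that $z$ is finite on $\mathcal D$. Products of vectors are inner products, logarithms are binary, and $[k]=\{1,\dots,k\}$.

**Definition 1** [1]. A *CG block* on $\mathbb Z^k$ is a function

$$f(b)=pb+\sum_{j=1}^Tq_jg_j(b),\qquad g_j(b)=\Big\lfloor u^jb+\sum_{i<j}\bar u^j_ig_i(b)\Big\rfloor, \tag{2}$$

with nonnegative real weights. Its *size* $|f|$ is the number $T$ of neurons. Its *depth* is the largest number of neurons on a path of nonzero weights. A *CG neural network* (CGNN) is a minimum of finitely many blocks. It *represents* $z$ if it equals $z$ on $\mathcal D$.

Blocks are nondecreasing and superadditive, and they vanish at $0$. Sizes add under nonnegative combinations, and rounding a block down costs one neuron. The next lemma is the familiar reduction of CG multipliers modulo one (compare [1, Section 4.3]).

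**Lemma 1.** *Let $f$ have the form (2), except that $p$ and the $u^j$ may have negative entries. If $f(e_i)\ge0$ for all $i$, then $f$ agrees on $\mathbb Z^k$ with a block of the same size and depth.*

*Proof.* Replace each $g_j$ by $g_j(b)-\sum_i g_j(e_i)b_i$. Integer linear functions can be moved across a floor, so (2) remains valid with the same $\bar u,q$ and new $u^j,p$. The new neurons vanish at every $e_i$. Hence $\lfloor u^j_i\rfloor=0$ and $p_i=f(e_i)\ge0$. □

In the rest of this section, $\Lambda\subseteq\mathbb Z^k$ is a lattice of rank $d$ with real span $L$. Let $\delta(\Lambda)$ be the largest absolute $d\times d$ minor of a basis matrix, with $\delta(\{0\})=1$. For a linear function $\ell$ on $L$ and $b\in\mathbb Z^k$, put

$$v_\ell(b)=\sup\{\ell(\lambda):\lambda\in\Lambda,\ \lambda\le b\}.$$

We call $b$ *infeasible for $\Lambda$* if there is no such $\lambda$, in which case $v_\ell(b)=-\infty$.

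An *$\ell$-block* is a block that agrees with $\ell$ on $\Lambda$. Superadditivity, applied with $\lambda$ and $-\lambda$, and monotonicity show that every $\ell$-block satisfies

$$f(b+\lambda)=f(b)+\ell(\lambda)\quad(\lambda\in\Lambda),\qquad f\ge v_\ell. \tag{3}$$

We use the proximity arguments of Cook et al. [6] in the following form.

**Lemma 2.** *Let $d\ge1$, $\delta(\Lambda)\le\Delta$ and $s\in\mathbb Z^k_+$.*

*(a) If $v_\ell(s)>0$, then $\ell(\lambda)>0$ for some $\lambda\in\Lambda$ with $\lambda\le s$ and $\|\lambda\|_\infty\le d\Delta$.*

*(b) If $v_\ell(s)<\infty$, it is attained at some $\lambda$ with $\|\lambda\|_\infty\le d\Delta\max\{1,\|s\|_\infty\}$.*

*(c) If $x^*$ maximizes $\ell$ over $\{x\in L:x\le s\}$, then $v_\ell(s)$ is attained at some $\lambda$ with $\|\lambda-x^*\|_\infty\le d\Delta$.*

*Proof.* By Carathéodory's theorem and Cramer's rule, each $x\in L$ is a sum $\sum_j\mu_j\rho^j$ of at most $d$ terms with $\mu_j>0$, $\rho^j\in\Lambda$ and $\|\rho^j\|_\infty\le\Delta$, in which every nonzero entry of $\rho^j$ has the sign of the corresponding entry of $x$. Decreasing the $\mu_j$ toward zero gives a vector lying coordinatewise between $0$ and $x$.

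(a) Decompose a feasible $\lambda$ with $\ell(\lambda)>0$. It is the sum of $\lfloor\mu_j\rfloor$ copies of each $\rho^j$ and the remainder $\sum_j(\mu_j-\lfloor\mu_j\rfloor)\rho^j$. These summands are feasible and have norm at most $d\Delta$. One of them has positive value.

(b) Decompose any feasible $\lambda$. If $\rho^j$ has a positive entry, then $\mu_j\le\|s\|_\infty$. Otherwise $\ell(\rho^j)\le0$, since $v_\ell(s)<\infty$, and we replace $\mu_j$ by its fractional part. The new point is feasible, no worse, and within the stated bound.

(c) Decompose $\lambda-x^*$ for any feasible $\lambda$. Since $x^*+\mu_j\rho^j\le s$, we have $\ell(\rho^j)\le0$ for all $j$. Replace every $\mu_j$ by its fractional part. □

### 2.2 Detecting Infeasibility with One Block

Let $\tau(\Lambda)$ be the least $T$ such that, for every finite $S\subseteq\mathbb Z^k$, some $0$-block of size at most $T$ is negative at all infeasible points of $S$. The block may depend on $S$, but $T$ may not.

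Part (b) below adapts the classical lifting of cuts from a face [4, 5, 20] so that it acts on many right-hand sides at once.

**Lemma 3.** *Let $\ell\ne0$ be integer-valued on $\Lambda$, and let $\Lambda'=\Lambda\cap\ker\ell$.*

*(a) If $\ell(x)=yx$ on $L$, then $\delta(\Lambda')\le\|y\|_1\delta(\Lambda)$.*

*(b) For every $\ell$-block $t$, finite $S\subseteq\mathbb Z^k$ and $G\in\mathbb Z_+$, there is an $\ell$-block $t'$ with*

$$|t'|\le|t|+1+G(\tau(\Lambda')+1),\qquad t'\le\max\{v_\ell,\ t-G\}\ \text{ on } S.$$

*Proof.* Write $\ell(\Lambda)=\nu\mathbb Z$ with $\nu\ge1$.

(a) Choose a basis matrix $V$ of $\Lambda$ whose first $d-1$ columns form a basis matrix $V'$ of $\Lambda'$. Then $yV=(0,\dots,0,\pm\nu)$. For any set $J$ of $d-1$ rows,

$$\nu|\det V'_J|=\Big|\det\binom{V_J}{yV}\Big|\le\|y\|_1\delta(\Lambda),$$

by linearity in the last row.

(b) Replace $\ell$ and $t$ by $\ell/\nu$ and $\lfloor t/\nu\rfloor$, and multiply by $\nu$ at the end. We may thus assume that $t$ is integer-valued and that $\ell(\lambda_0)=1$ for some $\lambda_0\in\Lambda$. We treat $G=1$ using $\tau(\Lambda')+1$ new neurons. Repeating this step gives the claim.

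Choose a $0$-block $h$ for $\Lambda'$, of size at most $\tau(\Lambda')$, that is negative at every point $b-t(b)\lambda_0$, $b\in S$, that is infeasible for $\Lambda'$. For small $\epsilon>0$, the function

$$F(b,\theta)=\theta+\epsilon h(b-\theta\lambda_0)$$

is nonnegative at all unit vectors of $\mathbb Z^{k+1}$. By Lemma 1, it is a block of size $|h|$. Hence $t'(b)=\lfloor F(b,t(b))\rfloor$ is an integer-valued block of size $|t|+|h|+1$.

If $b\in\Lambda$, then $b-t(b)\lambda_0\in\Lambda'$, so $t'(b)=\ell(b)$. For small $\epsilon$ we also have $t'\le t$ on $S$. Finally, let $b\in S$ satisfy $t(b)>v_\ell(b)$. No $\lambda'\in\Lambda'$ has $\lambda'+t(b)\lambda_0\le b$. Therefore $h(b-t(b)\lambda_0)<0$ and $t'(b)\le t(b)-1$. □

We need the flatness theorem: a nonempty rational polyhedron in dimension at most $d$ with no integer point has width at most $\omega$ in some nonzero integer direction, where $\omega=O(d^2)$ is an integer ([17]; see [10, Section 2] for unbounded polyhedra).

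The recursion in the next proof follows [5]. That few flat directions serve all right-hand sides is due to Kannan [16] and to Eisenbrand and Shmonin [10]. We select them by dyadic grouping, in the spirit of Hayes and Larman [12].

**Proposition 1.** $\tau(\Lambda)\le k\,(2k\log2\delta(\Lambda))^{O(d^2)}$.

*Proof.* If $d=0$, use $\sum_i\lfloor\epsilon b_i\rfloor$ with small $\epsilon>0$. Let $d\ge1$, write $\delta=\delta(\Lambda)$, and fix a finite set $S$. We construct a list of $0$-blocks such that each infeasible $b\in S$ makes one of them negative.

**Case 1: no $x\in L$ satisfies $x\le b$.** By Farkas' lemma, $ub<0$ for an extreme ray $u$ of the cone $\{u\ge0:u\perp L\}$. Each extreme ray is determined by its support, which has at most $d+1$ elements. This case therefore needs at most $(k+1)^{d+1}$ linear blocks.

**Case 2: some $x_0\in L$ satisfies $x_0\le b$.** The polyhedron $\{x\in L:x\le b+\frac12\mathbf 1\}$ has no point of $\Lambda$. Its width is thus at most $\omega$ along some $\ell\neq0$ that is integer-valued on $\Lambda$. LP duality gives basic dual solutions $y,y'\ge0$ with $yx=\ell(x)=-y'x$ on $L$, such that $u=y+y'$ satisfies

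$$u\big(b+\tfrac12\mathbf 1\big)\le\omega.$$

Since $ub=u(b-x_0)\ge0$, we obtain $ub\le\omega$ and $\|u\|_1\le2\omega$. Moreover, $u$ has at most $2d$ nonzero entries, and each is at least $1/\delta$ by Cramer's rule.

Let the *type* of $u$ consist of its support and the numbers $\lfloor\log u_i\rfloor$ on that support. There are at most

$$N=\big(1+k(\log(2\omega\delta)+2)\big)^{2d}$$

types. For each type that occurs, fix one representative $(\hat\ell,\hat y,\hat y')$. Apply Lemma 3(b) to the $\hat\ell$-block $t(b)=\hat yb$ with $G=2\omega+1$, and add the $0$-block $h(b)=t'(b)+\hat y'b$ to the list.

If the vector $u$ of an infeasible $b$ has this type, then $\hat u=\hat y+\hat y'\le2u$. Hence

$$\hat ub=\hat u(b-x_0)\le2u(b-x_0)\le2\omega.$$

As $v_{\hat\ell}(b)=-\infty$, it follows that $h(b)\le\hat ub-G<0$.

Now sum $\lfloor\epsilon h\rfloor$ over the list, with $\epsilon>0$ so small that every term is nonpositive on $S$. The sum is a $0$-block that is negative at every infeasible point of $S$. Thus

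$$\tau(\Lambda)\le(k+1)^{d+1}+N\big(2+(2\omega+1)(\tau'+1)\big),$$

where, by Lemma 3(a), $\tau'$ is the supremum of $\tau(\Lambda')$ over lattices $\Lambda'\subseteq\mathbb Z^k$ of rank $d-1$ with $\delta(\Lambda')\le2\omega\delta$. Throughout the recursion, the minors stay at most $(2\omega)^d\delta$. Since $d\le k$, each of the $d$ levels contributes a factor $(2k\log2\delta)^{O(d)}$. □

### 2.3 Certifying Many Optimal Values at Once

**Proposition 2.** *Let $d\ge1$, $\delta(\Lambda)\le\Delta$ and $R\ge1$. Let $\ell$ be a real linear function on $L$ such that $v_\ell=0$ on a nonempty set $S\subseteq\{0,\dots,R\}^k$. Then, with $\Gamma_0=(2k\log2\Delta)^{O(d^2)}$:*

*(a) some $\ell$-block of size at most $R\Delta\Gamma_0$ vanishes on $S$;*

*(b) there are at most $k^d$ $\ell$-blocks, each of size at most $\Delta\Gamma_0$, whose minimum vanishes on $S$.*

*Proof.* Call $B\subseteq[k]$ a *dual feasible basis* if $x\mapsto x_B$ is an isomorphism from $L$ to $\mathbb R^B$ and $\ell(x)=yx_B$ with $y\ge0$. Let $x^B(s)$ be the point of $L$ that agrees with $s$ on $B$, and put

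$$S_B=\{s\in S:x^B(s)\le s\}.$$

For $s\in S$, the LP relaxation of $v_\ell(s)$ is feasible. It is bounded because its recession cone is rational and $v_\ell(s)<\infty$. By LP duality, the sets $S_B$ cover $S$, and there are at most $k^d$ of them.

Fix a dual feasible basis $B$. Put $(S',G)=(S,\,2d^2R\Delta)$ for (a), and $(S',G)=(S_B,\,d^2\Delta)$ for (b). It suffices to construct an $\ell$-block of size $G(2k\log2\Delta)^{O(d^2)}$ that vanishes on $S'$.

**Step 1: reduction to a bounded integer objective.** The vector $y$ lies in the cone

$$C=\{y'\in\mathbb R^B_+:\ y'\lambda_B\le0\text{ for all }\lambda\in\Lambda\text{ with }\|\lambda\|_\infty\le d\Delta,\ \ell(\lambda)\le0\}.$$

By Lemma 2(a), each $y'\in C$ defines an objective whose value function vanishes on $S$. By Carathéodory's theorem and Cramer's rule, $y$ is a nonnegative combination of at most $d$ integer vectors of $C$ with entries at most $H=(d^2\Delta)^d$. The same combination of blocks for these vectors is a block for $y$. At the cost of a factor $d$ in size, we may assume that $y\in\{0,\dots,H\}^B$.

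**Step 2: bit scaling.** We process the objective one bit at a time, as Eisenbrand and Schulz [9] do in the unit cube. Put $y^i=\lfloor y/2^i\rfloor$ and $\ell_i(x)=y^ix_B$. For decreasing $i$, we construct an $\ell_i$-block $f_i$ that equals $v_{\ell_i}$ on $S'$. We start with $f_i=0$ at the least $i$ with $y^i=0$.

Write $y^i=2y^{i+1}+e$ with $e\in\{0,1\}^B$. Then $t(s)=2f_{i+1}(s)+es_B$ is an $\ell_i$-block. If $s\in S'$ and $\lambda$ attains $v_{\ell_{i+1}}(s)$, then

$$t(s)-v_{\ell_i}(s)\le t(s)-\ell_i(\lambda)=e(s-\lambda)_B.$$

In case (a), Lemma 2(b) provides a $\lambda$ for which this is at most $d(R+d\Delta R)\le G$. In case (b), the point $x^B(s)$ is LP-optimal for $\ell_{i+1}$ and agrees with $s$ on $B$. Lemma 2(c) then provides a $\lambda$ for which it is at most $d^2\Delta=G$. In both cases, Lemma 3(b) and (3) yield $f_i$.

There are at most $1+\log H$ rounds. Each adds at most $1+G(\tau(\Lambda\cap\ker\ell_i)+1)$ neurons, and $\delta(\Lambda\cap\ker\ell_i)\le dH\Delta$ by Lemma 3(a). Proposition 1 gives the required bound on $|f_0|$. □

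## 3 Minimal Block Representation Theorem of the IP Value Function

Write the constraints of (1) as $Wx\le b(\beta)$, where $W=\binom{A}{-I_n}$ and $b(\beta)=\binom\beta0$. For $J\subseteq[m+n]$, put

$$z_J(\beta)=\sup\{cx:W_Jx\le b(\beta)_J,\ x\in\mathbb Z^n\}\ \ge\ z(\beta).$$

**Definition 2.** A set $J$ is *critical for* $\beta\in\mathcal D$ if $z_J(\beta)=z(\beta)$ and no proper subset of $J$ has this property. We write $\alpha$ for the number of sets that are critical for at least one $\beta\in\mathcal D$.

Let $\bar a^1,\dots,\bar a^{m+n}$ be the columns of $(I_m\ A)$, and let $\bar c=(0,c)$. In terms of the slack vector $\sigma=b(\beta)-Wx$,

$$z_J(\beta)=\sup\Big\{\bar c\sigma:\ \sum_i\sigma_i\bar a^i=\beta,\ \sigma\in\mathbb Z^{m+n},\ \sigma_J\ge0\Big\}. \tag{4}$$

Thus $z_J$ is a group relaxation. In the generic setting of Hoşten and Thomas [14], the complements of the critical sets are their *associated sets*. We make no genericity assumption.

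**Theorem 1.** *Every IP value function $z$ has the following properties.*

*(i) Every CGNN that represents $z$ has at least $\alpha$ blocks.*

*(ii) Some CGNN with exactly $\alpha$ blocks, each of size at most $\Delta^2\Gamma$, represents $z$.*

*(iii) Some CGNN with at most $\kappa^n\alpha$ blocks, each of size at most $\Delta\Gamma$, represents $z$.*

*Proof of (i).* Let $f$ be a block of a representation, so that $f\ge z$ on $\mathcal D$. Delete the neurons that have no path of positive weights to the output. Erasing all floors gives a linear function $\pi\beta$, the *carrier* of $f$ [3].

The difference $\pi\beta-f(\beta)$ is a combination, with fixed positive coefficients, of the fractional parts discarded by the neurons. It is therefore nonnegative and bounded. If it vanishes at $a$, then no neuron discards anything at $a$. By induction over the neurons, the same holds at every integer multiple of $a$. Hence

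$$f(a)=\pi a\quad\Longrightarrow\quad f(ta)=t\,\pi a\ \text{ for all }t\in\mathbb Z. \tag{5}$$

Each $\bar a^i$ lies in $\mathcal D$, and $\pi\bar a^i\ge f(\bar a^i)\ge z(\bar a^i)\ge\bar c_i$. Define

$$J(f)=\{i:\pi\bar a^i>\bar c_i\}.$$

We have $f(\sigma_i\bar a^i)\ge\sigma_i\bar c_i$ for integers $\sigma_i\ge0$, by superadditivity. If $i\notin J(f)$, this holds for all integers $\sigma_i$, by (5). Summing and using (4) gives

$$f\ge z_{J(f)}. \tag{6}$$

We now show that every critical set equals $J(f)$ for some block $f$. Let $J$ be critical for $\beta$, and put $a=\sum_{i\notin J}\bar a^i$ and $\gamma=\sum_{i\notin J}\bar c_i$. For $t\in\mathbb Z_+$, adding $t$ to all $\sigma_i$ with $i\notin J$ shows that

$$z(\beta+ta)\ge z(\beta)+t\gamma,\qquad z_{J'}(\beta+ta)=z_{J'}(\beta)+t\gamma\quad\text{for }J'\subseteq J. \tag{7}$$

Taking $J'=J$ gives $z(\beta+ta)=z(\beta)+t\gamma$.

Some block $f$ takes this value at $\beta+ta$ for infinitely many $t$. Its carrier must satisfy $\pi a=\gamma$, so $J(f)\subseteq J$. For any such $t$, (6) and (7) give

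$$z(\beta)+t\gamma=f(\beta+ta)\ge z_{J(f)}(\beta)+t\gamma.$$

Since $J$ is minimal, $J(f)=J$. Distinct critical sets therefore require distinct blocks.

*Proof of (ii) and (iii).* If $c=0$, then $\alpha=1$ and the zero block suffices. Let $c\ne0$, let $J$ be critical for $\beta$, and let $x^*$ be optimal in (1). For each $i\in J$, choose an integer point $x^i$ that satisfies the constraints in $J\setminus\{i\}$ and has $cx^i>z(\beta)$.

We first recall the bound $|J|<2^n$ of Bell [2] and Scarf [19]. The constraints in $J$ together with $cx\ge\min_icx^i$ have no integer solution, while every proper subsystem has one. By Doignon's theorem [7], such a system has at most $2^n$ inequalities. Thus $|J|\le\kappa$.

Let $\Lambda=W_J\mathbb Z^n$. Since $z_J(\beta)$ is finite, $c$ vanishes on $\ker W_J$. Hence $\ell(W_Jx)=cx$ is well defined, and $\Lambda$ has rank $d$ with $1\le d\le n$. If $V$ is a basis matrix of $\Lambda$, then any $d$ independent columns of $W_J$ form a matrix $VU$ with $U$ integral and nonsingular. So $\delta(\Lambda)\le\Delta$. Put

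$$S_J=\{s\in\{0,\dots,n\Delta\}^J:v_\ell(s)=0\}.$$

This set depends on $J$ but not on $\beta$.

We claim that $s=b(\beta)_J-W_Jx^*$ lies in $S_J$. Clearly $s\ge0$ and $v_\ell(s)=z_J(\beta)-cx^*=0$. For $i\in J$, the vector $W_J(x^i-x^*)$ shows that $v_\ell(s+te_i)>0$ for large $t$. Lemma 2(a) gives $\lambda\in\Lambda$ with $\lambda\le s+te_i$, $\ell(\lambda)>0$ and $\|\lambda\|_\infty\le n\Delta$. Since $v_\ell(s)=0$, we must have $s_i<\lambda_i\le n\Delta$. This proves the claim.

Apply Proposition 2(a) to $S_J$ with $R=n\Delta$, and let $f_J$ be the resulting $\ell$-block. Then $\beta'\mapsto f_J(b(\beta')_J)$ is a block on $\mathbb Z^m$ of size at most $\Delta^2\Gamma$. By (3), it is at least $z_J$, and hence at least $z$. At every $\beta$ for which $J$ is critical, the claim and (3) give

$$f_J(b(\beta)_J)=f_J(s)+cx^*=z(\beta).$$

Every $\beta\in\mathcal D$ has a critical set, so the minimum of these $\alpha$ blocks is $z$. This proves (ii). Using Proposition 2(b) instead proves (iii). □

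### 3.1 Bounds on the Number of Blocks

The min-pooling layer is needed only because the domain is unbounded.

**Corollary 1.** *For every nonempty finite $X\subseteq\mathcal D$, some single block satisfies $f\ge z$ on $\mathcal D$ and $f=z$ on $X$.*

*Proof.* Take $\Lambda=W\mathbb Z^n$ and $\ell(Wx)=cx$. Apply Proposition 2(a) to the slack vectors of optimal solutions, one for each $\beta\in X$, and use (3). □

On the whole domain, the number of blocks has bounds that do not involve the magnitude of the data. Let $P=\{\pi\ge0:\pi A\ge c\}$ be the LP dual polyhedron.

**Corollary 2.** *In every representation of $z$, each vertex of $P$ is the carrier of a block. Moreover, $\alpha$ is at most the number of nonempty faces of $P$, so $\alpha\le3$ when $m=1$. The largest possible value of $\alpha$ is $\Theta(n^{\lfloor m/2\rfloor})$ for fixed $m$, and $\Theta(m^{2^n-1})$ for fixed $n$.*

*Proof.* Let $\bar\pi$ be a vertex, and let $a$ be the sum of the $\bar a^i$ with $\bar\pi\bar a^i=\bar c_i$. Then $z(ta)=t\bar\pi a$ for $t\in\mathbb Z_+$. Some block takes these values infinitely often. Its carrier $\pi\in P$ satisfies $\pi a=\bar\pi a$, which forces $\pi=\bar\pi$.

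By the proof of Theorem 1(i), each critical set is the set of strict inequalities at some point of $P$. Such sets correspond to the nonempty faces of $P$.

For fixed $m$, the Upper Bound Theorem [18] gives $O(n^{\lfloor m/2\rfloor})$ faces. This order is attained by the vertices of a rational polar of a cyclic polytope, translated into the positive orthant.

For fixed $n$, the upper bound follows from $|J|<2^n$. For the lower bound we use the standard tight example for that inequality. Take $c=\mathbf 1$ and the constraints

$$\sum_{j\in U}x_j-\sum_{j\notin U}x_j\le|U|-1\qquad(\emptyset\ne U\subseteq[n]).$$

The origin is feasible. An integer point with a positive entry violates the constraint for $U=\{j:x_j>0\}$. So these constraints alone give optimal value $0$. The indicator vector of $U$ violates only the constraint for $U$, so none can be dropped. Now repeat each constraint $q=\lfloor m/(2^n-1)\rfloor$ times and pad with zero rows. Every choice of one copy of each is critical, so $\alpha\ge q^{2^n-1}$. □

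### 3.2 Lower Bounds on the Number of Neurons

Part (a) below is Chvátal's triangle [4; 20, Section 23.3], expressed in terms of blocks. Part (b) shows that insisting on the fewest blocks can force quadratic size.

**Theorem 2.** *Let $M\ge3$ be an integer.*

*(a) There is an IP with $m=n=2$ and $\Delta=2M$ for which every representation has a block of depth at least $M$.*

*(b) There is an IP with $m=1$, $n=5$ and $\Delta=M+1$ for which every representation with $\alpha$ blocks has a block of depth greater than $(M^2-M-1)/3$.*

*Proof.* (a) Take the columns $a^1=(1,1)$ and $a^2=(-M,M)$, and $c=(1,0)$. For $\beta=(0,M)$, we have $z(\beta)=0$ and $2\beta=Ma^1+a^2$. We claim that, for $0\le D\le M$, every block of depth at most $D$ satisfies

$$2f(\beta)\ge(M-D)f(a^1)+f(a^2). \tag{8}$$

This holds for linear blocks and is preserved by nonnegative combinations. It remains to treat $g=\lfloor h\rfloor$, where $h$ has depth at most $D-1$. By induction and integrality,

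$$2g(\beta)\ge(M-D+1)g(a^1)+g(a^2)-1.$$

This gives (8) if $g(a^1)\ge1$. If $g(a^1)=0$, then (8) follows from $g(\beta)\ge0$ and $g(\beta)\ge g(a^2)$.

Some block of a representation has $f(\beta)=0$, $f(a^1)\ge1$ and $f(a^2)\ge0$. By (8), its depth is at least $M$.

(b) Take

$$A=(M,\ M+1,\ -M,\ -M-1,\ -1),\qquad c=(M,\ M+1,\ -2M,\ -2M-2,\ -3).$$

Then $\mathcal D=\mathbb Z$ and $P=[1,2]$. The Frobenius number $N=M^2-M-1$ is not a nonnegative integer combination of $M$ and $M+1$. Complementary slackness with $\pi=1$ and $\pi=2$ therefore gives

$$z(N)<N,\qquad z(-N)<-2N.$$

By Corollary 2, a representation with $\alpha$ blocks has at most three blocks, two of which have carriers $1$ and $2$. Since $M$ and $M+1$ generate $\mathbb Z$, (5) and superadditivity show that these two blocks are at least $\beta$ and $2\beta$, respectively. Neither equals $z$ at $N$ or at $-N$. Hence there is a third block $f$, and it equals $z$ at both points.

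For any block $g$, put $\psi_g(\beta)=-g(\beta)-g(-\beta)$. This function is nonnegative and subadditive. We claim that, if $g$ has depth at most $D$, then

$$\psi_g(N)\le D\,\psi_g(1). \tag{9}$$

Again it suffices to treat $g=\lfloor h\rfloor$ with $h$ of depth at most $D-1$. We have $\psi_h\le\psi_g<\psi_h+2$. Induction and integrality give $\psi_g(N)\le(D-1)\psi_g(1)+1$, which implies (9) if $\psi_g(1)\ge1$. If $\psi_g(1)=0$, then subadditivity gives $\psi_g(N)=0$.

The third block has $\psi_f(N)>N$ and $\psi_f(1)\le-z(1)-z(-1)\le3$. By (9), its depth exceeds $N/3$. □

## 4 Rank-Free ReLU Representation Theorem of the IP Value Function

Moving all minima to the outside and applying Lemma 1 turns a rank-$r$ expression for $z$ into a CGNN whose blocks have depth at most $r$. The IP of Theorem 2(a) therefore has $r\ge\Delta/2$, and the bound of [1, Theorem 2] is exponential in $\Delta$ for it.

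A ReLU network can do much better by simulating an algorithm, as Hertrich and Skutella [13] did for the knapsack problem. We combine this standard device with proximity, so that only an initial division depends on the size of the domain.

We allow biases and skip connections. Extend $z$ by $z(\beta)=z(\lfloor\beta\rfloor)$, and let $\Omega_K=\{\beta\in[-K,K]^m:\lfloor\beta\rfloor\in\mathcal D\}$.

**Theorem 3.** *For every integer $K\ge2$ and every $\epsilon>0$, there is a ReLU network $\Phi$ with*

$$O(m\log K)+(m+n)^{O(n)}(\log2\Delta)^{O(1)}$$

*neurons that equals $z$ on $\Omega_K\cap\mathbb Z^m$ and satisfies $\int_{\Omega_K}|\Phi-z|<\epsilon$. For $A=I_m$, $c=\mathbf 1$ and sufficiently small $\epsilon$, every network meeting this error bound has at least $m\log K-1$ neurons.*

*Proof.* Let $E$ stand for any quantity of order $(m+n)^{O(n)}(\log2\Delta)^{O(1)}$. We use three components:

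- A Boolean gate costs one neuron.
- For $a\in\mathbb Z$ and $0<\eta<1$, two neurons form a ramp that computes the indicator of $y\ge a$, except when $a-\eta<y<a$.
- The product of a bit $\chi$ and a number $y\in[-H,H]$ equals $\max\{0,\,y-H+2H\chi\}-H\chi$.

Consider the $n$-element sets $B$ for which $W_B$ is nonsingular and $cW_B^{-1}\ge0$. Let $N$ be the product of their absolute determinants, so that $\log N\le E$. Binary long division with ramps computes $\lfloor\beta\rfloor$ and the digits of $\lfloor\beta\rfloor\bmod N$, using $O(m\log K)+E$ neurons. It is correct unless some coordinate of $\beta$ has fractional part above $1-\eta$. From now on, we assume that $\beta$ is integral and write $b=b(\beta)$.

The fractional part of $x^B=W_B^{-1}b_B$ depends only on $\beta\bmod N$, and a Boolean circuit of size $E$ computes it. This makes every $\lfloor x^B\rfloor$ available. Ramps applied to the integer vectors $N(b-Wx^B)$ identify the first $B$ for which $x^B$ is feasible, and hence LP-optimal. Bit products then select $\xi=\lfloor x^B\rfloor$.

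Put $R=2n\Delta$ and $s=\min\{b-W\xi,\,R\mathbf 1\}$, an integer vector with entries in $[-R,R]$. By Lemma 2(c), applied after translating by a feasible integer point, some optimal $x^*$ satisfies $\|W(x^*-\xi)\|_\infty\le R$. Therefore

$$z(\beta)=c\xi+\max\{cx:Wx\le s,\ x\in\{-R,\dots,R\}^n\}.$$

By Cramer's rule, some integer objective of encoding length polynomial in $n$ and $\log R$ orders this box exactly as $c$ does. Kannan's algorithm [15] solves an IP in time $n^{O(n)}$ times a polynomial in the input length. After ramps extract the digits of $s$, a circuit of size $E$ thus produces the digits of an optimal $x$. We output $c(\xi+x)$, clipped to the smallest interval containing $z(\Omega_K)$. The error is bounded and is supported on a set whose measure tends to zero with $\eta$.

For the lower bound, $z(\beta)=\sum_i\lfloor\beta_i\rfloor$ on $\Omega_K=[0,K]^m$. A network with $T$ neurons is affine on each of at most $2^T$ convex cells. If $T<m\log K-1$, some cell has volume at least $2$.

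The $L_1$ error of an affine function on such a cell is bounded away from zero in terms of $m$ and $K$. Otherwise, take a sequence of cells whose errors tend to zero and, by Blaschke's selection theorem, a subsequence whose closures converge. The limit has volume at least $2$, so its interior contains a closed ball on which $z$ is a nonconstant step function. All sufficiently late cells contain this ball. On it, $z$ has positive $L_1$ distance from the affine functions, a contradiction. □

The function $\sum_i\lfloor\beta_i\rfloor$ has rank $O(\log m)$. So, if the error is integrated over real right-hand sides, the coefficient $O(r)$ of $\log K$ stated in [1, Theorem 2] is too small in general. For IP value functions, the correct worst-case order is $m$.

## 5 Conclusion and Future Research

We have determined the least number of CG blocks for every IP value function. For every fixed $n\ge5$, we have also determined the worst-case block size up to polylogarithmic factors. It is quadratic in $\Delta$ when the number of blocks is minimal, and linear when a constant factor more blocks are allowed.

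Our bounds count neurons and do not control the encoding length of the weights. The factor $\Gamma$ also grows quickly with $n$, and we do not claim that this growth is optimal. In particular, we leave open whether a fixed number of rows permits blocks of size polynomial in $n$ and $\Delta$.
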